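# Interaction Complexity of Chat-Driven Convex Model Predictive Control: A Cube-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who personalizes a controller by chat reacts to the behavior of the plant and rarely knows which way a parameter should move. We determine how many prompts such a user must give. A known convex control task is repeated, and each run is judged on $m$ known convex criteria with values in $[0,1]$. The user has a hidden tolerance for each criterion and truthfully lists all criteria that exceed their tolerances. Some feasible run meets every tolerance with margin $\epsilon$. We prove that the optimal worst-case expected number of runs until the user is silent is $\min\{m^{1/3},1/\epsilon\}$, up to factors polylogarithmic in $m/\epsilon$. The upper bound is independent of the plant dimension and the horizon, and every run respects the hard constraints. It uses a randomized interpreter whose computation time we do not bound. The lower bound holds for every interpreter, already for linear plants and linear criteria. Without convexity, or with one complaint per prompt, a number of runs linear in $m$ can be necessary.

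## I. Introduction

A controller that works around people has to meet requirements that its designer cannot write down in advance. One passenger tolerates hard braking but dislikes passing close to pedestrians, and the next feels the opposite. Model predictive control (MPC) can enforce either requirement once it is known. The difficulty is to learn the requirements without exhausting the person who holds them.

Natural language is a convenient channel for this purpose [1], [2]. In ChatMPC, introduced by Miyaoka, Inoue and Maestre [1], an interpreter turns remarks about the motion into parameter updates. Their analysis considers a user who is silent inside an acceptance region, and it reports a number of prompts that is logarithmic in the precision and does not grow with the number of parameters. That region is a box in *parameter* space, so each component can be searched separately.

However, a remark such as "too slow and too jerky" concerns *behavior*. Behavioral criteria are coupled by the dynamics. Removing one complaint may create another, and a tolerance remains invisible until some feasible run exceeds it. The question behind [1] is therefore how many prompts are needed when the acceptance region is defined by what the user observes.

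In this article, we answer this question up to logarithmic factors for repeated convex tasks and users who list all their complaints. With $m$ convex criteria in $[0,1]$ and a feasibility margin $\epsilon$, the optimal worst-case expected number of trials is

$$\widetilde\Theta\big(\min\{m^{1/3},\,1/\epsilon\}\big),$$

where the tilde hides powers of $\log(2m/\epsilon)$. Hence no interpreter has logarithmic interaction complexity on all such tasks. On the other hand, $m$ coupled tolerances can be met with far fewer than $m$ prompts. The result counts interactions only and does not address computation.

Asking which objectives are unsatisfactory goes back to interactive multiobjective optimization [3]. In our model, the center-of-gravity method [4], [5] gives $O(d\log(2/\epsilon))$ trials, where $d$ is the smaller of $m$ and the dimension of the set of feasible runs. To our knowledge, no dimension-independent bound that is sublinear in $m$ and polylogarithmic in $1/\epsilon$ was available. Safe MPC Alignment [6] learns constraints by cutting planes, but it needs a correction vector in input space. Bei, Chen and Zhang [7] study linear programs with entirely hidden constraints when one violated index is returned. They remark that returning all indices makes their problem tractable. Choo, Goldberg and Teh [8] count individual accept/reject queries to agents with hidden linear constraints. Anikin *et al.* [9] analyze sign feedback in parameter space.

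Our proofs borrow several ideas. Posterior sampling is due to Thompson [10]. The passage from Bayesian to worst-case guarantees, and exploration at many scales, follow work on convex bandits [11], [12]. Hard instances that must be uncovered stage by stage are standard in parallel complexity [13], [14], and a balance with exponent $1/3$ also appears in [13] and [15]. The main new step is a dichotomy: almost every criterion is either exposed early by random mixtures of plans, or has enough slack for its later violations to be averaged away.

Section II describes the model. Section III proves the upper and lower bounds. Section IV gives two examples showing the role of the assumptions, and Section V concludes.

## II. ChatMPC with Behavioral Feedback

We keep the four components of the personalization loop in [1] and change what the user talks about.

### A. Plant

A known deterministic plant $x(k+1)=f(x(k),u(k))$ repeats a task of $H$ steps from a fixed initial state. Each repetition is a *trial*. A *plan* $\xi$ collects the states and inputs of a trial. The set $\mathcal K$ consists of the plans that satisfy the dynamics and all hard requirements, such as safety and terminal constraints.

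The evaluation output consists of $m$ known *criteria* $z_1(\xi),\dots,z_m(\xi)$. Examples are the energy used, the peak acceleration, and the lateral offset at a given time.

### B. User

The user has a fixed hidden tolerance vector $b\in\mathbb R^m$. After watching a plan $\xi$, the user gives a prompt whose content is the set

$$S(\xi)=\{i:\ z_i(\xi)>b_i\}. \tag{1}$$

No magnitudes are reported. The plan is *accepted* if $S(\xi)=\emptyset$, in which case the user is silent. We call $\xi$ *$\alpha$-acceptable* if $z_i(\xi)\le b_i+\alpha$ for all $i$.

### C. MPC Controller

The adjustable parameter is a reference plan $\theta\in\mathcal K$. At each step, the controller minimizes $\|\xi-\theta\|^2$ over the plans in $\mathcal K$ that agree with the part of the trial already executed. The closed loop reproduces $\theta$. Thus every plan in $\mathcal K$ can be shown to the user, and no trial violates a hard requirement.

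### D. Interpreter

The intent extractor recovers the set (1) from the prompt. The parameter updater then chooses the next plan from the history, possibly at random. It knows $\mathcal K$, the criteria and the margin $\epsilon$ defined below. It keeps the first accepted plan forever. We write $\tau^*$ for the number of trials up to and including that plan, so the user gives $\tau^*-1$ prompts.

**Remark 1.** Any other parameterization, for instance by cost weights or barrier rates, also produces plans in $\mathcal K$ if it respects the hard requirements. Our lower bound therefore applies to it as well.

## III. Convergence of the Personalization Loop

This section first constructs an interpreter and then shows that it is nearly optimal. Throughout, $L=\log_2(2m/\epsilon)$.

### A. Upper Bound Analysis

**Assumption 1 (Convex Task).** The set $\mathcal K$ is nonempty, compact and convex. Each $z_i:\mathcal K\to[0,1]$ is continuous and convex.

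**Assumption 2 (Behavioral Acceptance Region).** After every trial, the interpreter receives exactly the set (1). Moreover, $b$ is *admissible*: for a known $\epsilon\in(0,1]$, some $\xi\in\mathcal K$ satisfies $z_i(\xi)\le b_i-\epsilon$ for all $i$.

**Theorem 1 (Cube-Root Convergence).** Under Assumptions 1 and 2, there is a randomized interpreter such that, for every admissible $b$,

$$\mathbb E\,\tau^*\le C\min\{m^{1/3}L^5,\ L^2/\epsilon\},$$

where $C$ is an absolute constant.

The proof has four steps. Steps 1 and 2 treat a random user and produce a few plans whose convex hull contains a nearly acceptable plan. Step 3 removes the prior and finds such a plan. Step 4 obtains exact acceptance. For the analysis, we let procedures continue after a silent trial, which can only increase the count.

Set

$$J=C_0\lceil L\rceil,\qquad \delta=2^{-J},\qquad \Lambda=18J,$$

$$w=\lceil 10^4m^{1/3}J^2\rceil,\qquad N_1=(J+1)w,\qquad N_2=\lceil16\Lambda/\epsilon\rceil .$$

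For a sufficiently large absolute integer $C_0$,

$$J\ge10,\qquad N_1,N_2\le\frac1\delta,\qquad 50N_1\delta\le\frac\epsilon8,\qquad \delta\le\frac{\epsilon^2}{48m^2}. \tag{2}$$

By uniform continuity, there is a distance $r_0>0$ within which every criterion varies by at most $\delta$. Fix a finite $r_0$-net $\mathcal K_0\subset\mathcal K$, and let $[\xi]$ denote a nearest net point. For each admissible $b$, fix a *witness* $\xi^*\in\mathcal K_0$ with $z_i(\xi^*)\le b_i-\epsilon/2$ for all $i$.

#### Step 1: Sampling from the posterior

Let $b$ be drawn from a known prior on finitely many admissible vectors. We run $N\in\{N_1,N_2\}$ *rounds* of three trials each. Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on all draws and prompts before round $t$. In round $t$:

1. Compute $M_t=\mathbb E_t\xi^*$ and run $[M_t]$.
2. Draw $\xi_t$ from the law of $\xi^*$ under $\mathbb P_t$ and run it.
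3. Draw $\nu$ uniformly from $\{0,\dots,J\}$. Let $Y_t$ be the average of $2^\nu$ further independent draws from the same law, and run $[Y_t]$.

Given the past, these draws are independent of $b$. Define

$$\pi_{t,i}(y)=\mathbb P_t\big(z_i(Y_t)>y\big),\qquad a_i=\delta\lceil b_i/\delta\rceil,\qquad V_i=\{t\le N: z_i(M_t)>a_i+\delta\}.$$

The function $\pi_{t,i}$ is determined by the past. Below we evaluate it at the random level $a_i+\delta$.

**Lemma 1 (Rare Violations).** With probability at least $1-\delta$, every $i$ satisfies

$$|V_i|\le\Lambda,\qquad \sum_{t\le N}\pi_{t,i}(a_i+\delta)\le\Lambda. \tag{3}$$

*Proof.* The claim is trivial if $a_i\ge1$. Fix $i$ and a deterministic level $a\in\{\delta,2\delta,\dots,1-\delta\}$. Put

$$q_t=\mathbb P_t\big(z_i(\xi^*)>a\big),\qquad h_t=q_t\,\mathbf 1\{\mathbb P_t(b_i\le a)>0\}.$$

By symmetry, the event $z_i(\xi^*)\ge z_i(\xi_t)>a$ has conditional probability at least $q_t^2/2$. On this event, the user does not mention $i$ after $\xi_t$, which proves $b_i>a$. Consequently,

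$$\mathbb E_th_{t+1}=\mathbb P_t\big(z_i(\xi^*)>a,\ \mathbb P_{t+1}(b_i\le a)>0\big)\le h_t(1-h_t/2).$$

Thus $h_t\exp(\frac12\sum_{s<t}h_s)$ is a nonnegative supermartingale starting at most at $1$. By Ville's maximal inequality, it stays below $\delta^{-3}$ with probability at least $1-\delta^3$. In that case, once the partial sum reaches $8J\ln2$, all later terms $h_t$ are at most $\delta\le1/N$. Hence $\sum_th_t\le8J\ln2+2\le6J$. If $b_i\le a$, then $h_t=q_t$ in every round, so

$$\sum_{t\le N}q_t\le6J. \tag{4}$$

Next, let $\Delta_t$ be the maximum of $z_i(\xi^*)-a$ over the support of $\mathbb P_t$. This quantity is nonincreasing and at most $1$. Call a plan $Z\in\{M_t,Y_t\}$ *halving* if

$$a+\delta<z_i(Z)\le a+\Delta_t/2.$$

Suppose that $b_i\le a$ and $Z$ is halving. Then the user mentions $i$ after $[Z]$. Every user who remains in the posterior has $z_i(\xi^*)<z_i([Z])-\epsilon/2\le z_i(Z)$, so $\Delta_{t+1}\le\Delta_t/2$. Since halving requires $\Delta_t>2\delta$, at most $J$ rounds contain a halving plan.

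If $\Delta_t\le0$, neither plan exceeds the level $a$. Otherwise, convexity gives

$$\mathbb E_t(z_i(Z)-a)_+\le\mathbb E_t(z_i(\xi^*)-a)_+\le\Delta_tq_t.$$

In both cases, by Markov's inequality,

$$\mathbb P_t\big(z_i(Z)>a+\delta\text{ and $Z$ is not halving}\big)\le2q_t. \tag{5}$$

For $Z=M_t$, the left side is $0$ or $1$. So when $b_i\le a$, (4) and (5) show that at most $J+12J$ rounds have $z_i(M_t)>a+\delta$.

For $Z=Y_t$, let $I_t$ indicate that $Y_t$ is halving, and put $\eta_t=\mathbb E_tI_t$. The product $\prod_{s<t}e^{\eta_s/2}2^{-I_s}$ is a nonnegative supermartingale, so it stays below $\delta^{-3}$ with probability at least $1-\delta^3$. When $b_i\le a$, we have $\sum_tI_t\le J$, and hence $\sum_t\eta_t\le8J\ln2\le6J$. By (4) and (5),

$$\sum_t\pi_{t,i}(a+\delta)\le\sum_t(2q_t+\eta_t)\le18J.$$

A union bound over all pairs $(i,a)$ gives a failure probability of at most $2m\delta^2\le\delta$. Taking $a=a_i$ proves (3). $\square$

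Although each criterion is violated by few of the means $M_t$, every mean may still violate some criterion. The next lemma controls how such violations arise. If the mixture $Y_t$ rarely exceeds a level, then a short step from $M_t$ toward any future mean is much less likely still to exceed it.

**Lemma 2 (Anticipation).** Fix $t$, $i$ and $0<\lambda\le1/12$. Let $y\ge z_i(M_t)+\delta$ be determined by the past, and suppose that $\Pi:=(J+1)\pi_{t,i}(y)\le1/28$. Then

$$\mathbb P_t\Big(\exists\,t'\in(t,N]:\ z_i\big((1-\lambda)M_t+\lambda M_{t'}\big)>y\Big)\le72\lambda\Pi.$$

*Proof.* All probabilities are conditional on the past. Let $D$ be the convex hull of the support of $\xi^*$, so that $M_t$ lies in its relative interior. The compact convex set

$$\mathcal C=\{v:\ M_t+v\in D,\ z_i(M_t+v)\le y\}$$

contains $\delta(D-M_t)$. Its gauge $g(v)=\inf\{s>0:v\in s\mathcal C\}$ is therefore finite and sublinear on the span of $D-M_t$. Also, $g(v)\le1$ exactly when $v\in\mathcal C$. Put

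$$v=\xi^*-M_t,\qquad G=g(v)\le2^J,\qquad \sigma=\mathbb EG,\qquad \rho=1+2\sigma.$$

Since $\mathbb Ev=0$, every linear functional $\varphi\le g$ satisfies

$$\mathbb E\,\varphi(v)_-=\mathbb E\,\varphi(v)_+\le\sigma. \tag{6}$$

Fix $n=2^\nu$, let $v_1,\dots,v_n$ be independent copies of $v$, and put $q=\mathbb P(G>n\rho)$. Choose a linear $\varphi_j\le g$, depending only on $v_j$, with $\varphi_j(v_j)=g(v_j)$. Define

$$A_j=\Big\{g(v_j)>n\rho,\ \ \varphi_j\Big(\sum_{l\ne j}v_l\Big)\ge-2n\sigma\Big\}.$$

Conditioning on $v_j$ and applying Markov's inequality with (6) gives $\mathbb P(A_j)\ge q/2$. Moreover, $\mathbb P(A_j\cap A_l)\le q^2$ for $j\ne l$. On $A_j$ we have $g(\sum_lv_l)>n\rho-2n\sigma=n$, so the average of the $n$ corresponding plans has $z_i>y$.

Let $p_\nu=\mathbb P(z_i(Y_t)>y\mid\nu)$. If $q>0$, the second-moment inequality gives

$$p_\nu\ge\frac{\big(\sum_j\mathbb P(A_j)\big)^2}{\sum_j\mathbb P(A_j)+n^2q^2}\ge\frac{nq}{2+4nq}\ge\frac{\min\{1,nq\}}6.$$

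Since $\sum_\nu p_\nu=\Pi<1/6$, it follows that $2^\nu\mathbb P(G>2^\nu\rho)\le6p_\nu$ for each $\nu$. Integrating the tail of $G$,

$$\mathbb E(G-\rho)_+\le\sum_{\nu=0}^J2^\nu\rho\,\mathbb P(G>2^\nu\rho)\le6\rho\Pi. \tag{7}$$

Now $G\le1+\rho\mathbf 1\{G>1\}+(G-\rho)_+$ and $\mathbb P(G>1)=p_0\le\Pi$. Hence $\sigma\le1+7\rho\Pi\le1+(1+2\sigma)/4$, which gives $\rho\le6$. By (7), $\mathbb E(G-6)_+\le36\Pi$.

Finally, $M_{t'}=\mathbb E_{t'}\xi^*$ is a martingale. By Jensen's inequality, $(g(M_{t'}-M_t)-6)_+$ is a nonnegative submartingale with mean at most $36\Pi$. On the event in the statement, it exceeds $1/\lambda-6\ge1/(2\lambda)$. Doob's maximal inequality gives the result. $\square$

#### Step 2: Averaging the violations away

**Lemma 3 (Small Hull).** Each of the following holds with probability at least $1-1/(8J)$.

(a) For $N=N_1$, the convex hull of $[M_1],\dots,[M_N]$ contains a $5\delta$-acceptable plan.

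(b) For $N=N_2$, the average of $[M_1],\dots,[M_N]$ is $\epsilon/8$-acceptable.

*Proof.* On the event (3), the average in (b) satisfies $z_i\le b_i+3\delta+\Lambda/N_2\le b_i+\epsilon/8$. This proves (b).

For (a), set $\lambda=8\Lambda/w$. Then $\lambda\le144/(10^4m^{1/3}J)$, and in particular $(J+1)\lambda\le1/28$. Let $y_{t,i}$ be the least $y\ge z_i(M_t)+\delta$ with $\pi_{t,i}(y)\le\lambda$. Call the pair $(t,i)$ a *surprise* if the event of Lemma 2 occurs for $y=y_{t,i}$. Each pair is a surprise with probability at most $72(J+1)\lambda^2$.

Call a criterion *exceptional* if it has more than $w/4$ surprises, and let $n_{\rm e}$ be the number of exceptional criteria. Two applications of Markov's inequality give

$$\mathbb P\Big(\Lambda n_{\rm e}>\frac w4\Big)\le\frac{4\Lambda}w\cdot\frac4w\cdot mN_1\cdot72(J+1)\lambda^2=144\,m(J+1)^2\lambda^3\le\frac1{500J}. \tag{8}$$

This is the estimate that requires $w$ to be of order $m^{1/3}$. With probability at least $1-1/(8J)$, both (3) and $\Lambda n_{\rm e}\le w/4$ hold. We work on this event.

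Delete all rounds that belong to $V_i$ for some exceptional $i$. At most $w/4$ rounds are deleted. Divide the original $N_1$ rounds into consecutive blocks $0,\dots,J$ of length $w$, and give weight $2^j$ to each retained round of block $j$. Let $\bar M$ be the resulting weighted average of the $M_t$. The total weight is at least $\frac34w(2^{J+1}-1)\ge2^Jw$, so block $0$ carries at most a fraction $\delta$ of it.

If $i$ is exceptional, every retained round has $z_i(M_t)\le b_i+2\delta$, and so does $\bar M$.

Suppose that $i$ is not exceptional. Call a round $t$ *good* if it is retained, $t\notin V_i$, $\pi_{t,i}(a_i+\delta)\le\lambda$, and $(t,i)$ is not a surprise. By (3), these four conditions exclude at most

$$\frac w4+\Lambda+\frac\Lambda\lambda+\frac w4\le\frac{3w}4$$

rounds. Every block thus contains at least $w/4$ good rounds. A good round has $y_{t,i}\le a_i+2\delta$, and therefore

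$$z_i\big((1-\lambda)M_t+\lambda M_{t'}\big)\le b_i+3\delta\qquad\text{for all }t'>t. \tag{9}$$

Match the weight $2^{j+1}$ of each retained $t'\in V_i$ in block $j+1$ with a weight $2^{j+1}(1-\lambda)/\lambda$ taken from the good rounds of block $j$, splitting weights where necessary. The total demand on block $j$ is at most $\Lambda2^{j+1}/\lambda=2^jw/4$, which is available.

This expresses $\bar M$ as a convex combination of points of the form (9), points $M_t$ with $t\notin V_i$, and leftover points of block $0$. The first two kinds have $z_i\le b_i+3\delta$. The last kind has $z_i\le1$ and relative weight at most $\delta$. Hence $z_i(\bar M)\le b_i+4\delta$.

The matching depends on $i$, but $\bar M$ does not. Replacing each $M_t$ by $[M_t]$ moves $\bar M$ by at most $r_0$, which proves (a). $\square$

#### Step 3: A nearly acceptable plan for every user

**Lemma 4 (Approximate Personalization).** There is a randomized procedure $\mathcal R(\mathcal K)$ that always uses $O(\min\{m^{1/3}J^4,J/\epsilon\})$ trials and returns a plan in $\mathcal K$. For every admissible $b$, this plan is $\epsilon/8$-acceptable with probability at least $1-1/(8J)$.

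*Proof.* We first remove the prior from either part of Lemma 3. There are finitely many deterministic strategies that run $3N$ plans from $\mathcal K_0$. Say that a strategy *succeeds* for $b$ if the plans in trials $1,4,7,\dots$ have the property stated in that part. Each admissible $b$ defines a zero-one success vector indexed by the strategies. Only finitely many such vectors exist, and we keep one $b$ for each.

This defines a finite zero-sum game. The procedure of Step 1 is a mixture of deterministic strategies, so against every prior some strategy succeeds with probability at least $1-1/(8J)$. By von Neumann's minimax theorem, one mixed strategy has this guarantee for every admissible $b$.

Part (b) now gives the bound $O(J/\epsilon)$. For part (a), it remains to search the hull of $d=N_1$ plans, which contains an $\alpha$-acceptable plan with $\alpha=5\delta$. We use a relaxed center-of-gravity method.

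Let $\Sigma$ be the simplex of mixing weights, let $F_i(\omega)$ be criterion $i$ of the mixture $\omega$, and let $\omega^*$ be $\alpha$-acceptable. Start from $P=\Sigma$. Run the plan given by the centroid $c$ of $P$, receive the set $S$, and form

$$P'=\{\omega\in P:\ F_i(\omega)\le F_i(c)+2\alpha\ \text{ for all }i\in S\}.$$

Return this plan if $\operatorname{vol}P'>0.8\operatorname{vol}P$. Otherwise continue with $P'$.

On $(1-\alpha)\omega^*+\alpha\Sigma$ we have $F_i\le b_i+2\alpha$, so this set is never cut. Its relative volume is $\alpha^{d-1}$. The method therefore returns within $O(d\log(1/\alpha))=O(m^{1/3}J^4)$ trials. We stop it at that limit in any case, returning an arbitrary plan if necessary.

Suppose that $F_i(c)>b_i+10d\alpha$ for some $i$, and put $s=1/(5d)$. Every $\omega\in P'$ satisfies

$$F_i\big((1-s)\omega+s\omega^*\big)\le F_i(c)+2\alpha-s\big(F_i(c)-b_i+\alpha\big)<F_i(c).$$

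Thus the convex set $(1-s)P'+s\omega^*\subset P$ misses $c$. Grünbaum's inequality [16] states that every closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Consequently,

$$\operatorname{vol}P'\le(1-s)^{-(d-1)}(1-1/e)\operatorname{vol}P\le\tfrac54(1-1/e)\operatorname{vol}P<0.8\operatorname{vol}P,$$

and the method does not return at $c$. The returned plan is therefore $10d\alpha$-acceptable, and $10d\alpha\le\epsilon/8$ by (2). $\square$

#### Step 4: Exact acceptance

The user complains about arbitrarily small violations, so Lemma 4 does not yet give silence. We accumulate violated constraints, as in Clarkson's method [17], and average once more.

*Proof of Theorem 1.* Put $\alpha=\epsilon/8$. Let $\xi^{(i)}$ minimize $z_i$ over $\mathcal K$, so that $z_i(\xi^{(i)})\le b_i-\epsilon$. One *attempt* consists of the following phases.

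- **Phase 0.** Compute $\zeta=\mathcal R(\mathcal K)$. Draw $\omega$ uniformly from the probability simplex in $\mathbb R^m$, and put $\zeta_0=(1-\alpha)\zeta+\alpha\sum_i\omega_i\xi^{(i)}$. Run $\zeta$ and $\zeta_0$. Mark each criterion $i$ mentioned in these two trials, and let $\hat b_i$ be a value of $z_i$ that drew the complaint.
- **Phase $j=1,\dots,J$.** Compute $\zeta_j=\mathcal R(\mathcal K_j)$, where
$$\mathcal K_j=\{\xi\in\mathcal K:\ z_i(\xi)\le\hat b_i-\epsilon\text{ for all marked }i\}.$$
Run $\zeta_j$. Mark each unmarked $i\in S(\zeta_j)$, with $\hat b_i=z_i(\zeta_j)$.
- **Final trial.** Run the average $\bar\zeta$ of $\zeta_0,\dots,\zeta_J$ with weights proportional to $2^{-j}$.

Since $\hat b_i>b_i$, each $\mathcal K_j$ with $j\ge1$ contains the plan of Assumption 2. So Lemma 4 applies to every call. All $J+1$ calls succeed with probability at least $3/4$. In that case every $\zeta_j$ is $2\alpha$-acceptable, and $\hat b_i\le b_i+2\alpha$ for every marked $i$.

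We next show that criteria left unmarked in phase 0 have some slack. Condition on $\zeta$, and fix $i$ with $z_i(\zeta)\le b_i$. The function $F(\omega)=z_i(\zeta_0)$ is convex, and at the vertex $e_i$ it is at most $b_i-\alpha\epsilon$. With $s=\delta/(\alpha\epsilon)$,

$$(1-s)\{F\le b_i\}+se_i\subset\{F\le b_i-\delta\}.$$

Comparing volumes gives $\mathbb P(b_i-\delta<F\le b_i)\le ms$. By (2), $m^2s\le1/4$. So with probability at least $3/4$, every criterion unmarked in phase 0 satisfies $z_i(\zeta_0)\le b_i-\delta$.

Both events hold with probability at least $1/2$. On their intersection, fix $i$ and write $d_j=z_i(\zeta_j)-b_i$. There are three cases.

- If $i$ is never marked, then all $d_j\le0$.
- If $i$ is marked in phase $j<J$, then the earlier terms are nonpositive, $d_j\le2\alpha$, and $d_l\le2\alpha-\epsilon=-6\alpha$ for $l>j$.
- If $i$ is marked in phase $J$, then $d_0\le-\delta$, the intermediate terms are nonpositive, and $2^{-J}d_J\le2\alpha\delta<\delta$.

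In each case $\sum_j2^{-j}d_j\le0$. By convexity, $\bar\zeta$ is accepted.

An attempt uses $O(J\min\{m^{1/3}J^4,J/\epsilon\})$ trials. Repeating independent attempts requires at most two of them in expectation. Since $J=O(L)$, the theorem follows. $\square$

### B. Lower Bound Analysis

We now construct a task in which a complaint is unlikely to appear until earlier complaints have been addressed.

**Theorem 2 (Unavoidable Prompts).** Let $T,\mu\ge1$ be integers, and let $\kappa$ be the least positive integer with

$$2^\kappa\ge64\mu\kappa T^2(8T)^{1/\mu}. \tag{10}$$

There is a task satisfying Assumption 1 with a linear time-invariant plant, linear constraints, horizon $2T$, state dimension $2^{\mu\kappa}$, input dimension $2^{2\mu\kappa}$, and

$$m\le512\mu^2\kappa^2T^3(8T)^{1/\mu}$$

linear criteria, for which the following holds. For every randomized interpreter, some user satisfying Assumption 2 with $\epsilon=1/(4\mu\kappa T)$ has $\mathbb P(\tau^*>T)\ge1/2$.

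*Proof.* Put $H=2T$, $B=2^\kappa$ and $r=\mu\kappa$, so that $\epsilon=1/(2rH)$.

*The task.* Call the elements of $\mathbb F_2^\kappa$ *labels*. Let $\mathcal G=(\mathbb F_2^\kappa)^\mu$, whose elements we also view as strings of $r$ bits. Define the shift $\mathsf A(s_1,\dots,s_\mu)=(s_2,\dots,s_\mu,0)$. The plant transports a unit mass over $\mathcal G$, starting at $0$:

$$x_{s'}(j+1)=\sum_{\mathsf As+\sigma=s'}u_{s,\sigma}(j),\qquad u_{s,\sigma}(j)\ge0,\qquad\sum_{\sigma\in\mathcal G}u_{s,\sigma}(j)=x_s(j).$$

For each stage $j\in\{0,\dots,H-1\}$, label $\ell$, bit position $v\in\{1,\dots,r\}$ and bit $\beta$, introduce the criterion

$$z_{j,\ell,v,\beta}=\sum_{s:\,s_1=\ell}\ \ \sum_{\sigma:\,\mathrm{bit}_v(\sigma)\ne\beta}u_{s,\sigma}(j)\in[0,1].$$

There are $m=2rBH$ criteria. Minimality of $\kappa$ gives $B\le128\mu\kappa T^2(8T)^{1/\mu}$, and hence the stated bound on $m$.

*The user.* Draw $\sigma^*(0),\dots,\sigma^*(H-1)$ independently and uniformly from $\mathcal G$. Let $s^*(0)=0$ and $s^*(j+1)=\mathsf As^*(j)+\sigma^*(j)$. The hidden label of stage $j$ is

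$$\ell^*(j):=s^*(j)_1=\sum_{d=1}^{\min\{\mu,j\}}\sigma^*(j-d)_d. \tag{11}$$

The criteria $(j,\ell^*(j),v,\mathrm{bit}_v(\sigma^*(j)))$ have tolerance $\epsilon$, and all others have tolerance $2$. Sending all the mass along the hidden path shows that this user is admissible.

*What a trial reveals.* A plan *tests* label $\ell$ at stage $j$ if $\sum_{s_1=\ell}x_s(j)>\epsilon$. It tests at most $p=1/\epsilon=4rT$ labels per stage. A complaint about stage $j$ is possible only if $\ell^*(j)$ is tested.

Stage $j$ is *opened* at the first trial that tests $\ell^*(j)$. At that moment, we reveal $\ell^*(j)$ and $\sigma^*(j)$ to the interpreter. These revelations determine all prompts, so they can only help it.

An accepted plan satisfies

$$x_{s^*(j+1)}(j+1)\ge u_{s^*(j),\sigma^*(j)}(j)\ge x_{s^*(j)}(j)-r\epsilon.$$

It follows that $x_{s^*(j)}(j)\ge1/2>\epsilon$ for all $j$. Thus every stage has been opened by the time a plan is accepted.

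*Opening a stage early is unlikely.* Fix the interpreter's randomness. Stage $j$ is *exposed* at a trial if all existing stages among $j-1,\dots,j-\mu$ were opened in earlier trials. A stage is *lucky* if it is opened, within the first $T$ trials, at a trial where it is not exposed.

Group the variables $\sigma^*(j')_d$ according to the value of $j'+d$. By (11), each hidden label is the sum of its own group. The event that a given history occurs is an intersection of conditions on single groups, namely the values of revealed members and the outcomes of tests on the sum. The groups therefore remain independent given the history.

The group of an unexposed stage has an unrevealed member. Hence the labels of the stages that are neither opened nor exposed are conditionally independent, and each is uniform over the labels not yet tested at its stage. In any of the first $T$ trials, these stages are opened independently, each with conditional probability at most $p/(B-Tp)\le2p/B$.

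Summing over the possible opening times, any $n$ given stages are all lucky with probability at most $\rho^n$, where by (10)

$$\rho=\frac{2Tp}B\le\frac{(8T)^{-1/\mu}}8.$$

The probability that some $\mu$ consecutive stages are all lucky is at most $2T\rho^\mu\le1/4$. By Markov's inequality, the probability that at least $T$ stages are lucky is at most $2\rho\le1/4$.

Suppose that neither event occurs and that all stages are opened within $T$ trials. Then more than $T$ stages are not lucky, and successive ones are at most $\mu$ apart. Each of them is exposed when it is opened, so their opening times are strictly increasing. This is impossible within $T$ trials.

Therefore $\mathbb P(\tau^*>T)\ge1/2$ for the random user. Averaging over the interpreter's randomness yields a fixed user with the same property. $\square$

Let $Q(m,\epsilon)$ be the optimal worst-case value of $\mathbb E\tau^*$ over tasks and users satisfying Assumptions 1 and 2. The interpreter may depend on the task but not on the user.

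**Corollary 1 (User Interaction Complexity).** There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $\epsilon\in(0,1]$,

$$\frac c{L^2}\min\Big\{m^{1/3},\frac1\epsilon\Big\}\le Q(m,\epsilon)\le CL^5\min\Big\{m^{1/3},\frac1\epsilon\Big\}.$$

Moreover, for each fixed $\gamma>0$ and infinitely many $m$, there is a linear task with $\epsilon\ge1/m$, and with dimensions and horizon polynomial in $m$, that requires at least $m^{1/3-\gamma}$ expected trials in the worst case.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, let $T=\lfloor c'L^{-2}\min\{m^{1/3},1/\epsilon\}\rfloor$ for a small absolute constant $c'$. If $T=0$, the bound follows from $Q\ge1$.

Otherwise, apply Theorem 2 with $\mu=\lceil\log_2(8T)\rceil$, for which $\kappa=O(\log(2T))$. The task has $O(T^3\log^4(2T))$ criteria and inverse margin $O(T\log^2(2T))$. For small $c'$, these are at most $m$ and $1/\epsilon$, respectively. Padding with criteria that are identically zero and have tolerance $2$ gives $Q(m,\epsilon)\ge T/2$.

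For the last claim, fix $\mu$ with $1/(3+1/\mu)>1/3-\gamma$ and let $T$ grow. Then $m=O(T^{3+1/\mu}\log^2T)$ and $1/\epsilon\le m$, while the dimensions are at most $B^{2\mu}\le m^{2\mu}$. $\square$

## IV. Illustrative Examples

For a constant margin, Theorem 1 gives $O(\log^2(2m))$ trials. The following two examples have a constant margin and need a number of trials linear in $m$.

### A. Choosing Among Disconnected Routes

Let $\mathcal K=\{e_1,\dots,e_m\}$ represent $m$ routes that cannot be blended, and let $z_i(\xi)=\xi_i$. One uniformly random criterion has tolerance $2$, and the others have tolerance $1/2$. Assumption 2 holds with $\epsilon=1/2$.

Running $e_j$ reveals only whether route $j$ is the acceptable one. Every interpreter therefore has $\mathbb E\tau^*\ge(m+1)/2$, so convexity of $\mathcal K$ cannot be dropped.

### B. One Complaint per Prompt

Let $\mathcal K=[0,1]^q$, with the $m=2q$ criteria $\xi_j$ and $1-\xi_j$. For a uniformly random $v\in\{0,1\}^q$, the user requires $|\xi_j-v_j|\le1/3$ for all $j$, which leaves a margin of $1/3$. Suppose that the user names only the violated criterion with the smallest index $j$.

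The interpreter then knows a prefix of $v$, and the remaining bits are uniform. Each trial extends this prefix by at most two bits in expectation, while acceptance reveals all $q$ bits. Hence $\mathbb E\tau^*\ge m/4$. With complete prompts, two trials suffice for the same task.

## V. Conclusion

We determined, up to logarithmic factors, the interaction complexity of personalizing a repeated convex control task for a user who reports every exceeded tolerance. With $m$ convex criteria in $[0,1]$ and margin $\epsilon$, it is $\min\{m^{1/3},1/\epsilon\}$. The logarithmic complexity of a box in parameter space thus does not extend to behavioral feedback, although the linear cost of cutting-plane methods can be reduced to a cube root.

Several questions remain. Our interpreter is obtained from a minimax argument, and its constants are large. We do not know whether a deterministic or polynomial-time interpreter can attain the exponent $1/3$. The analysis also does not cover disturbances, tolerances that change over time, or tasks that differ from one trial to the next.
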